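\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Prob{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\rk{\operatorname{rk}}
\newcommand\dft{\operatorname{def}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{On the margin of the linear independence constraint qualification in randomly perturbed disjunctive programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimality and stability theory of disjunctive programs relies on a tailored linear independence constraint qualification, MPDC-LICQ. Conditions of this type are generic, but counting over all branches of a program only yields exponentially small margins. We study programs with $m$ nonlinear equations over a finite union of compact boxes with integer corners. This covers bounded complementarity-, vanishing-, switching-, and cardinality-constrained as well as mixed-integer programs. The data are twice continuously differentiable, and the linear terms, the right-hand side, and the position of the union are perturbed by Gaussian noise. Let $N$ bound the dimensions, the size of the data and of their first two derivatives, and the inverse noise level. We prove that, with probability at least $1-1/N$, the program is infeasible or has a unique global minimizer where MPDC-LICQ holds with margin $N^{-\operatorname{polylog}(2m)}$, regardless of the number of boxes. For affine equations, the margin is $N^{-O(\log 2m)}$, and linear programs with overlapping complementarity constraints show that this order is best possible. Thus, the margin is quasi-polynomial and, in general, not polynomial. A polynomial margin is available at a feasible point which is optimal up to $1/N$. Neither convexity nor a constraint qualification is assumed.
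\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C31, 90C33

\section{Introduction}

We are concerned with \emph{mathematical programs with disjunctive constraints} (MPDCs) of the form
\begin{equation}\label{eq:P}\tag{P}
	\begin{aligned}
		f(x)+c\cdot x&\,\to\,\min\\
		h(x)+Ax&\,=\,b\\
		x-u&\,\in\,\Omega.
	\end{aligned}
\end{equation}
Here, $f\colon\R^n\to\R$ and $h\colon\R^n\to\R^m$ are twice continuously differentiable, $\omega:=(A,b,c,u)$ is a parameter, and $\Omega=\bigcup_i\Omega_i$ is a finite union of compact axis-parallel boxes with integer corners. The boxes may have any dimension, and their number is typically exponential in $n$. With slack variables, bounded programs with complementarity, vanishing, switching, or cardinality constraints (MPCCs, MPVCs, MPSCs, CCMPs) take this form, and so do bounded mixed-integer nonlinear programs.

Mehlitz \cite{Mehlitz} introduced a linear independence constraint qualification for MPDCs, called MPDC-LICQ. Under this condition, local minimizers are strongly stationary (S-stationary) with a unique multiplier and satisfy a second-order necessary condition. Together with a second-order sufficient condition, it makes S-stationary points isolated. One would like to know how restrictive such an assumption is. The classical answer is that it holds generically, see \cite{SR} for nonlinear programs, \cite{SS} for MPCCs, and \cite{BBSW,DIL} for related classes.

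Genericity does not distinguish a margin of $1/n$ from a margin of $2^{-n}$. Yet the margin is what controls the size of the multiplier and of the neighborhood where the local theory applies. A union bound over the branches, or a quantitative Sard theorem in the spirit of \cite{Yomdin}, gives margins which are exponentially small in the dimension. The distance to failure of LICQ at a prescribed point is studied in \cite{Hatano}. Our question is how large the margin typically is at the solution.

Smoothed analysis gives polynomial answers to such questions in two extreme cases. For linear programs, we refer to Spielman and Teng \cite{ST} and to \cite{DST}. For purely discrete programs, we refer to Beier and V\"ocking \cite{BV} and to \cite{Friedlander,RV}. These are the closest earlier results known to us. The first group uses convexity, and the second one uses that feasible points are well separated. Program \eqref{eq:P} has neither property. Moreover, its optimal value is not monotone in $b$, and exponentially many pieces of its feasible set may appear or vanish under a tiny change of the data.

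Let $\omega$ be Gaussian with arbitrary mean. Let $N$ bound the dimensions, the set $\Omega$, the mean, the first two derivatives of $f$ and $h$, and the inverse noise level, see Assumption~\ref{ass}. Roughly speaking, MPDC-LICQ holds with margin $\eps$ if the constraints which are active up to $\eps$ have gradients which are $\eps$-far from being linearly dependent, see Definition~\ref{def:margin}. We show that there is an absolute constant $C$ such that, with probability at least $1-1/N$ in each case, \eqref{eq:P} is infeasible or has the following properties.
\begin{enumerate}
	\item The global minimizer is unique, and MPDC-LICQ holds there with margin $N^{-C(\log_2 2m)^C}$. If $h=0$, the margin is $N^{-C\log_2 2m}$ (Theorem~\ref{thm:main}).
	\item Some feasible point is optimal up to $1/N$ and has margin $N^{-C}$ (Theorem~\ref{thm:almost}).
\end{enumerate}
The two extreme cases suggest that the first bound should be polynomial as well. This is false. We construct linear programs with overlapping complementarity constraints whose minimizers have margin below $N^{-(\log_2m)/20}$ with probability at least $1-1/N$ (Theorem~\ref{thm:lower}). This settles the order of the margin for affine equations. For nonlinear equations, it is settled up to the power of $\log m$.

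The main tool for nonlinear equations is an incidence estimate. Its proof adapts C\'ordoba's $L^2$ argument \cite{Cordoba} and the high--low method of incidence geometry \cite{CPZ,GSW}, with constants that are polynomial in the dimension. The treatment of the random objective is a continuous form of the isolation arguments in \cite{BV,MVV}. The counterexample is inspired by the differencing method of Karmarkar and Karp \cite{KK}.

Section~\ref{sec:prelim} fixes the model and collects some tools. Almost optimal points are treated in Section~\ref{sec:almost}, and the global minimizer in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the counterexample. Particular problem classes are discussed in Section~\ref{sec:classes}, and Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathtt e_j$ for unit vectors, and $\langle t\rangle$ for the distance of $t\in\R$ to $\Z$. The symbol $|\cdot|$ also denotes cardinality and Lebesgue measure. For a matrix $Z$, the submatrices with columns $S$ and with rows $I$ are $Z_S$ and $Z^I$, and $Z^{-I}$ arises by deleting the rows $I$. Superscripts also select components of the vector-valued constraint function. The singular values $\sigma_1(Z)\geq\sigma_2(Z)\geq\ldots$ are continued by zeros, $\sigma_0(Z):=\infty$, and $\rk_\theta Z$ is the number of singular values larger than $\theta$.

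A \emph{cell} is a product of $n$ sets, each of which is a single integer or an open interval between consecutive integers. The set $\Omega$ is a union of cells.

\subsection{The random model and the margin}

The following is assumed in Sections~\ref{sec:prelim}--\ref{sec:main}.

\begin{assumption}\label{ass}
	There is $N\geq2$ such that $1\leq m,n\leq N$, $\Omega\subset[-N,N]^n$, and the first and second derivatives of $f$ and $h$ have norm at most $N$ on $\R^n$. The entries of $\omega=(A,b,c,u)$ are independent Gaussian variables with means in $[-N,N]$ and a common standard deviation $\sigma\in[1/N,1]$.
\end{assumption}

We set $\varphi(x):=f(x)+c\cdot x$, $G(x):=h(x)+Ax-b$, and $J(x):=\nabla G(x)$. The feasible set and the optimal value of \eqref{eq:P} are $X$ and $V$, and $\bar x$ is the global minimizer if it is unique. The dependence on $\omega$ is displayed only where needed. For $\rho\geq0$, let
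\[
	S_\rho(x):=\{j\,|\,\langle x_j-u_j\rangle>\rho\}.
\]
We call $x$ \emph{$s$-interior} if $S_s(x)=S_0(x)$. The \emph{cell of $x$} is the one containing $x-u$.

The constraints of \eqref{eq:P} read $F(x)\in\bigcup_iD_i$ with $F(x):=(G(x),x-u)$ and $D_i:=\{0\}\times\Omega_i$. By \cite[Definition~3.1]{Mehlitz}, MPDC-LICQ holds at $x\in X$ if $\nabla F(x)^\top$ is injective on the sum of the spans of the normal cones to those $D_i$ which contain $F(x)$. Each element $(\lambda,\nu)$ of this sum satisfies $\nu_j=0$ for $j\in S_0(x)$. Hence, MPDC-LICQ holds if $J(x)_{S_0(x)}$ has rank $m$. The converse is true if no box has an edge longer than $1$.

\begin{definition}\label{def:margin}
	MPDC-LICQ holds at $x\in X$ \emph{with margin} $\eps>0$ if $\sigma_m\bigl(J(x)_{S_\eps(x)}\bigr)>\eps$.
\end{definition}

In this case, MPDC-LICQ holds at all feasible points within distance $\eps/(3N)$ of $x$, even after $\omega$ has been changed by the same amount.

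Assumption~\ref{ass} persists if $N$ is increased. Replacing $N$ by a fixed power, we may therefore assume in all auxiliary results and proofs that $N$ exceeds a large absolute constant. The symbol $O(1)$ stands for absolute constants. For $\beta\leq1/N$, the choice $\alpha\ll\beta$ means that $\alpha=\beta^C$ for a sufficiently large absolute constant $C$.

Let $\mathcal B$ be the set of parameters whose entries differ from their means by at most $N$. Its complement has probability at most $\exp(-N)$. For $\omega\in\mathcal B$ and $x\in u+\Omega$, the quantities $\|x\|$, $\|J(x)\|$, $\|\nabla\varphi(x)\|$, and $|\varphi(x)-f(0)|$ are at most $N^{O(1)}$.

\begin{lemma}\label{lem:gauss}
	Let $W\subset\mathcal B$ be measurable.
	\begin{enumerate}
		\item[(a)] If all lines of a fixed direction meet $W$ in measure at most $p$, then $\Prob(W)\leq Np$.
		\item[(b)] Let $\xi$ be a random vector with $\|\xi\|\leq N^{-6}$. If, for each fixed $\omega$, we have $\omega-\xi\in W$ with probability at most $p$, then $\Prob(W)\leq2p$.
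	\end{enumerate}
\end{lemma}
\begin{proof}
	The conditional density on a line is at most $N$, which gives (a). A shift by $\xi$ changes the density at a point of $\mathcal B$ by a factor of at most $2$. Thus, $\Prob(W)\leq2\Prob(W+\xi)$, and averaging over $\xi$ gives (b).
\end{proof}

We will often attach witnesses, such as feasible points, to the parameters of an event. Projections of Borel sets are Lebesgue measurable and admit measurable selections, see \cite[Theorems~18.1, 21.10]{Kechris}. When bounding the probability of an event, we may thus assume by Lusin's theorem that the event is compact and the witnesses are continuous. This will not be mentioned again.

\subsection{Tools from linear algebra and calculus}

\begin{lemma}\label{lem:tools}
	\begin{enumerate}
		\item[(a)] Let finitely many vectors span $\R^k$, and take $k$ of them with maximal absolute determinant as a basis. Then all the vectors have their coordinates in $[-1,1]$. Moreover, a matrix $Z$ with $p\geq k$ columns has a set $B$ of $k$ columns with $\sigma_k(Z_B)\geq\sigma_k(Z)/p$.
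		\item[(b)] If $\sigma_m(J(x)_S)\geq\theta>0$ and $\|G(x)\|\leq\theta^2/(4N)$, then $G$ has a zero within distance $2\|G(x)\|/\theta$ of $x$ which differs from $x$ only in the coordinates $S$.
		\item[(c)] Let $\omega\in\mathcal B$, $x\in X$, $\ell\ll\rho\leq1/N$, $S:=S_\rho(x)$, $J:=J(x)$, and $\sigma_{m-1}(J_S)\geq\rho$. Then there is a row $i$ with $\sigma_{m-1}(J_S^{-i})\geq\rho/N$ and the following property. For each $v\in\ker J^{-i}_S$ with $\|v\|_\infty=|v_j|=1$, we have $|J_S^iv|\leq N\sigma_m(J_S)$, and there is a curve $x(t)$, $|t|\leq\ell$, in the cell of $x$ with
		\[
			G^{-i}(x(t))=0,\quad x(0)=x,\quad\dot x(0)=v,\quad x_j(t)=x_j+tv_j,\quad\|\ddot x(t)\|\leq\rho^{-O(1)}.
		\]
	\end{enumerate}
\end{lemma}
\begin{proof}
	The first part of (a) is Cramer's rule. For the second one, apply it to the projections of the columns onto the span of the first $k$ left singular vectors. For (b), note that $y\mapsto y-G(x+J(x)_S^+y)$, where $J(x)_S^+$ is the pseudoinverse, is a contraction of the ball of radius $2\|G(x)\|$.

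	For (c), let $\mu$ be a unit left singular vector for $\sigma_m(J_S)$ and choose $i$ with $|\mu_i|\geq m^{-1/2}$. A unit vector with vanishing $i$-th entry has a component of norm at least $|\mu_i|$ orthogonal to $\mu$. This gives the first estimate, and $\mu_iJ^i_Sv=\mu^\top J_Sv$ gives the second one. Consider $\zeta\mapsto(G^{-i}(x+\zeta),\zeta_j)$ on the span of $v$ and the rows of $J_S^{-i}$. Its derivative at $0$ has an inverse of norm at most $\rho^{-O(1)}$. The inverse function theorem yields the curve as the preimage of $t\mapsto(0,tv_j)$.
\end{proof}

\subsection{The effects of the random tilt and the random shift}

The tilt $c$ provides quadratic growth, and linear growth across any thresholds which are fixed in advance.

\begin{lemma}\label{lem:tilt}
	Fix $(A,b,u)$ with $X\neq\varnothing$, a finite set $\Theta\subset\{1,\ldots,n\}\times\R$, and $\tau>0$. The minimizer is unique for almost all $c$. Outside an event of probability $O(1)\,\tau N(N^2+|\Theta|)$, all $y\in X$ satisfy
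	\begin{align}
		\varphi(y)&\geq V+\tau\|y-\bar x\|_\infty^2,\label{eq:growth}\\
		\varphi(y)&\geq V+\tau|y_j-\vartheta|\quad\text{if $(j,\vartheta)\in\Theta$ and $\vartheta$ lies between $\bar x_j$ and $y_j$.}\label{eq:threshold}
	\end{align}
\end{lemma}
\begin{proof}
	The function $V$ is concave in $c$, and minimizers are supergradients. This gives uniqueness almost everywhere. Fix all entries of $c$ except $t:=c_j$, and let $q(t)$ be the $j$-th coordinate of a minimizer. Then $q$ is nonincreasing with variation at most $2N$, and $V'=q$ almost everywhere.

	By the Hardy--Littlewood maximal inequality, all $t$ outside a set of measure $O(1)N\tau$ satisfy $|q(t+s)-q(t)|\leq|s|/(2\tau)$ for all $s$. Then
	\[
		\varphi(y)+sy_j\geq V(t+s)\geq V(t)+s\bar x_j-s^2/(4\tau),
	\]
	and $s:=2\tau(\bar x_j-y_j)$ leads to \eqref{eq:growth}.

	Suppose that $\bar x_j\leq\vartheta\leq y_j$. Unless $t$ lies in a fixed interval of length $\tau$, we also have $q(t-\tau)\leq\vartheta$. The corresponding minimizer $x'$ gives $\varphi(y)-\tau y_j\geq\varphi(x')-\tau x_j'\geq V(t)-\tau\vartheta$, which is \eqref{eq:threshold}. The opposite case is symmetric. It remains to sum over $j$ and $\Theta$.
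\end{proof}

The shift $u$ allows us to replace the minimizer by an interior point at little cost. It will be important that this point can be taken from a prescribed family of minimizers, and that the exceptional probability depends only on the ratio $s/w$.

\begin{lemma}\label{lem:shift}
	Let $E\subset\mathcal B$ be a Borel set of parameters with a unique minimizer, and let $0<s\leq w<1/4$. For all $\omega\in E$ outside a set of probability $N^{O(1)}s/w$, there is $\omega'=(A,b,c,u')\in E$ with $\|u-u'\|_\infty\leq w$ such that $y:=\bar x(\omega')$ has the following properties. The points $y-u$ and $y-u'$ lie in the same cell, $y$ is $s$-interior for $\omega$, and $\varphi(y)\leq V(\omega)+nw$. In particular, $y\in X(\omega)$.
\end{lemma}
\begin{proof}
	Let $E_j$ consist of those $\omega\in E$ for which there is $\omega'=(A,b,c,u')\in E$ such that $\|u-u'\|_\infty\leq w$, the points $y-u$ and $y-u'$ share a cell, and
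	\[
		u_i'=u_i\ \ (i>j),\qquad\langle y_i-u_i\rangle\notin(0,s]\ \ (i\leq j),\qquad\varphi(y)\leq V(\omega)+jw.
	\]
	Then $E_0=E$, and the parameters in $E_n$ are as required. For $\omega\in E_{j-1}\setminus E_j$, the witness satisfies $0<\langle y_j-u_j\rangle\leq s$. By symmetry, it suffices to treat the set $W$ of these parameters with $y_j-u_j\in\Z+(0,s]$.

	Let $\omega,\tilde\omega\in W$ differ only by $\tilde u=u-t\mathtt e_j$, where $s<t\leq1/2$. Then $y-\tilde u$ is still in the same cell, and $\langle y_j-\tilde u_j\rangle>s$. Thus, $V(\tilde\omega)\leq\varphi(y)\leq V(\omega)+nw$. If $t\leq w$, then $\tilde\omega\notin E_j$ forces $\varphi(y)>V(\tilde\omega)+jw$, and so $V(\tilde\omega)<V(\omega)-w$.

	Take an ordered sequence of points of $W$ with gaps larger than $s$ on a segment of length $1/2$ in this direction. At most $1/(2w)$ gaps exceed $w$, and each of them raises $V$ by at most $nw$. Every other gap lowers $V$ by more than $w$. Hence, the sequence has at most $N^{O(1)}/w$ members, and $W$ meets the segment in measure at most $N^{O(1)}s/w$. Lemma~\ref{lem:gauss}(a) completes the proof.
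\end{proof}

\section{MPDC-LICQ at almost optimal points}\label{sec:almost}

\subsection{An incidence estimate}

A feasible point $y$ stays feasible if $(A,b)$ is changed by a matrix $\Delta$ with $\Delta(y,-1)=0$. If the Jacobian at $y$ is almost singular, most of these changes improve it. The next lemma shows that a large set of parameters cannot avoid all the improving changes that start from its own members. It will be applied to two rows of $(A,b)$.

\begin{lemma}\label{lem:incidence}
	Let $p\geq3$, $K\geq1$, and $0<\eps\leq\eta\leq1/2$. Let $W$ be a measurable subset of a Euclidean unit ball $\mathbb B$ in $\R^{2\times p}\cong\R^{2p}$. For $w\in W$, let $(z(w),U(w))\in\R^p\times\R^{p\times2}$ have three orthonormal columns which depend measurably on $w$. For $w,w'\in W$, set $\Delta:=w'-w$, and let $\alpha$ be the sine of the angle between $z(w)$ and $z(w')$. Suppose that we always have
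	\begin{gather}
		\|\Delta U(w)\|\leq K(\eta+\alpha),\qquad\|\Delta z(w)\|\leq K(\eta+\alpha)\alpha,\label{eq:H1}\\
		\|\Delta z(w)\|\leq\eps\ \Longrightarrow\ \|\Delta U(w)\|\leq K\eta.\label{eq:H2}
	\end{gather}
	Then $|W|\leq O(1)\,p^4K^{3/2}\sqrt{\eta\log(1/\eps)}\,|\mathbb B|$.
\end{lemma}
\begin{proof}
	In this proof, $\lesssim$ hides absolute constants. Let $g_\Sigma$ be the centered Gaussian density on $\R^p$ with covariance $\Sigma$. For $0<a\leq1$, let $k_{a,w}$ be the one with covariance $I-(1-a)z(w)z(w)^\top$. We compare two values of
	\[
		\mathcal I(a):=\int_{t\in\R^2,\,\|t\|\leq1}\int_W\int_{\R^p}1_W(w+t\zeta^\top)\,k_{a,w}(\zeta)\,d\zeta\,dw\,dt.
	\]

	\emph{Step 1: the coarse scale.} Set $W_\zeta:=\{w\in W\,|\,|\zeta\cdot z(w)|\leq\eta\}$. For $w\in W_\zeta$, we have $k_{\eta^2,w}(\zeta)\geq g_I(\zeta)/(2\eta)$. Let $2\leq\|\zeta\|\leq10p$. If two points of $\mathbb B$ differ by $t\zeta^\top$, then $\|t\|\leq1$. The projection of $\mathbb B$ along the plane $\{t\zeta^\top\,|\,t\in\R^2\}$ has volume $p|\mathbb B|/\pi$. The Cauchy--Schwarz inequality for the areas of the fibers gives
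	\[
		\int_{\|t\|\leq1}\int_{W_\zeta}1_{W_\zeta}(w+t\zeta^\top)\,dw\,dt\geq\frac{\pi|W_\zeta|^2}{p\|\zeta\|^2|\mathbb B|}.
	\]
	The integral of $|W_\zeta|g_I(\zeta)$ over these $\zeta$ is $\gtrsim\eta|W|$. Another application of the Cauchy--Schwarz inequality shows
	\begin{equation}\label{eq:low}
		\mathcal I(\eta^2)\gtrsim\eta|W|^2/(p^3|\mathbb B|).
	\end{equation}

	\emph{Step 2: the fine scale.} Set $a_0:=(\eps\eta)^2$. Under $k_{a_0,w}$, the event $|\zeta\cdot z(w)|>\eps$ has probability at most $\eta^2$. Outside this event, $w+t\zeta^\top\in W$ implies $\|U(w)^\top\zeta\|\leq K\eta/\|t\|$ by \eqref{eq:H2}. The latter has probability at most $\min\{1,(K\eta/\|t\|)^2\}\leq(K\eta/\|t\|)^{3/2}$. Since $\|t\|^{-3/2}$ is integrable on the disk,
	\begin{equation}\label{eq:fine}
		\mathcal I(a_0)\lesssim(K\eta)^{3/2}|W|.
	\end{equation}

	\emph{Step 3: the difference.} Fix $t\neq0$ and an affine space $\{w_0+ty^\top\,|\,y\in\R^p\}$. Let $Y$ be the set of those $y$ for which $w:=w_0+ty^\top$ lies in $W$, and put $H_y:=(k_{\eta^2,w}-k_{a_0,w})(\cdot-y)$. By the Cauchy--Schwarz inequality in $L^2(\R^p)$,
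	\begin{equation}\label{eq:schur}
		\Bigl|\int_Y(H_y,1_Y)_{L^2}\,dy\Bigr|\leq\sqrt M\,|Y|,\qquad M:=\sup_{y\in Y}\int_Y|(H_y,H_{y'})_{L^2}|\,dy'.
	\end{equation}
	Let $z,z'$ be the unit vectors belonging to $y,y'$. Gaussian convolution and the heat equation give
	\[
		(H_y,H_{y'})_{L^2}=\frac14\int_{a_0}^{\eta^2}\!\int_{a_0}^{\eta^2}\partial_z^2\partial_{z'}^2g_\Sigma(y-y')\,da\,da',
	\]
	where $\Sigma:=2I-(1-a)zz^\top-(1-a')z'z'^\top$. This matrix equals $2I$ on the orthogonal complement of a plane $\Pi$ containing $z$ and $z'$. On $\Pi$, it has trace $2+a+a'$ and determinant $2(a+a')+(1-a)(1-a')\alpha^2$. So its larger eigenvalue there lies in $[1,2]$, and its smaller one satisfies $\lambda\geq a+a'+\alpha^2/4$.

	Let $x_\Pi$ be the projection of $x\in\R^p$ onto $\Pi$, and set $Q:=x_\Pi^\top\Sigma^{-1}x_\Pi\geq Q_0:=\|x_\Pi\|^2/2$. Then
	\[
		|\partial_z^2\partial_{z'}^2g_\Sigma(x)|\lesssim\lambda^{-5/2}(1+Q)^2\exp\bigl(-\tfrac12(Q-Q_0)\bigr)g_{2I}(x)\lesssim\lambda^{-5/2}\psi(x)
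	\]
	with $\psi(x):=(1+\|x\|^2)^2g_{2I}(x)$. Integration with respect to $a,a'$ yields
	\[
		|(H_y,H_{y'})_{L^2}|\lesssim\min\{R^{-1},\eta^4R^{-5}\}\,\psi(y-y')\qquad\text{if }R/2<\alpha+\sqrt{a_0}\leq R.
	\]
	For such $y'$, condition \eqref{eq:H1} bounds two orthonormal coordinates of $y'-y$ by $K(\eta+R)/\|t\|$ and a third one by $K(\eta+R)R/\|t\|$. These coordinate directions depend only on $y$, and the three-dimensional marginals of $\psi$ are $\lesssim p^2$. Hence, each of the $O(1)\log(1/\eps)$ dyadic values of $R$ contributes $\lesssim p^2(K\eta/\|t\|)^3$ to $M$. Integrating \eqref{eq:schur} over the parallel affine spaces and over $t$, we obtain
	\[
		|\mathcal I(\eta^2)-\mathcal I(a_0)|\lesssim p(K\eta)^{3/2}\sqrt{\log(1/\eps)}\,|W|.
	\]
	Together with \eqref{eq:low} and \eqref{eq:fine}, this is the claim.
\end{proof}

\subsection{A polynomial margin}

\begin{theorem}\label{thm:almost}
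	There is an absolute constant $C$ such that, under Assumption~\ref{ass}, the following holds with probability at least $1-1/N$. Either $X=\varnothing$, or there is $y\in X$ with $\varphi(y)\leq V+1/N$ at which MPDC-LICQ holds with margin $N^{-C}$.
\end{theorem}
\begin{proof}
	\emph{Step 1: an exponential bound.} Set $\eps_0:=\exp(-N^2)$. Call $\omega\in\mathcal B$ \emph{regular} if each $x\in u+\Omega$ with $\|G(x)\|\leq\eps_0$ satisfies $\sigma_m(J(x)_{S_0(x)})>\eps_0$. Fix $u$. There are at most $(4N+1)^n$ cells in $\Omega$, and a cell with free coordinates $S$ has an $\eps_0$-net in the maximum norm with at most $(2/\eps_0)^{|S|}$ points. If $\omega\in\mathcal B$ is not regular, then at some net point $\|G\|\leq N^{O(1)}\eps_0$ holds, and one row of $J_S$ is within $N^{O(1)}\eps_0$ of the span of the others. At a fixed point, this has probability at most
	\[
		m(N^{O(1)}\eps_0)^{m+\max\{|S|-m+1,0\}}\leq m(N^{O(1)}\eps_0)^{|S|+1}.
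	\]
	The sum over all net points is at most $N^{O(1)N}\eps_0\leq\exp(-N)$. From now on, all parameters are regular. In particular, $|S_0(y)|\geq m$ for $y\in X$.

	\emph{Step 2: an interior point.} Choose $\eta\ll s\ll1/N$. By Lemma~\ref{lem:shift} with $w:=N^{-3}$, outside an event of probability $N^{-2}$, a feasible program has an $s$-interior feasible point with $\varphi\leq V+N^{-2}$. We round this bound up to a level $\gamma\in N^{-2}\Z$. There are $N^{O(1)}$ levels, and we fix one of them.

	\emph{Step 3: all singular values but one.} For $y\in u+\Omega$ and $S:=S_0(y)$, set
	\[
		\Phi(y;\omega):=\det\bigl(J(y)_SJ(y)_S^\top+\eta^2I\bigr)\in[\eta^{2m},N^{O(1)m}].
	\]
	For integers $0\leq k\leq k_*:=\lceil N^2\rceil$, let $E_k$ be the set of parameters having an $(s-k\eps_0)$-interior point $y\in X$ with $\varphi(y)\leq\gamma+k\eps_0$ and
	\[
		\sigma_{m-1}(J(y)_S)>\eta\qquad\text{or}\qquad\Phi(y;\omega)\geq2^k\eta^{2m}.
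	\]
	Step 2 places us in $E_0$, and for $k=k_*$ only the first alternative is possible. We claim that
	\begin{equation}\label{eq:Ek}
		\Prob(E_k\setminus E_{k+1})\leq s^{-O(1)}\sqrt\eta.
	\end{equation}

	For $\omega\in E_k\setminus E_{k+1}$, the witness $y$ violates the first alternative. So there is $M\in\R^{m\times2}$ with orthonormal columns and $\|M^\top J(y)_S\|\leq\eta$. By Lemma~\ref{lem:tools}(a), some pair $R$ of rows satisfies $\|(M^R)^{-1}\|\leq m$. Consequently,
	\begin{equation}\label{eq:tworows}
		\|q\|\leq m\|M^\top q\|\quad\text{for all $q\in\R^m$ supported in $R$.}
	\end{equation}
	We fix $R$ and all parameters except the rows $R$ of $(A,b)$. Consider two of the remaining parameters $\omega,\omega'$, with witnesses $(y,M)$ and $(y',M')$ and difference $\Delta\in\R^{2\times(n+1)}$. Put $\hat y:=(y,-1)$. Then $G(y;\omega')$ is supported in $R$ and equals $\Delta\hat y$ there. Let $\mathcal V(\omega)$ be a two-dimensional subspace of $\ker J(y)_S^{-R}$, and let $v\in\mathcal V(\omega)$ be a unit vector.

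	Suppose that $\delta:=\|y-y'\|<s/2$. Then $y$ and $y'$ have the same cell. Taylor's theorem at $y'$ gives $\|M'^\top G(y;\omega')\|\leq(\eta+N\delta)\delta$ and $\|M'^\top J(y;\omega')v\|\leq\eta+N\delta$. Using \eqref{eq:tworows} for $M$ and $M'$, we find
	\begin{equation}\label{eq:check1}
		\|\Delta\hat y\|\leq m(\eta+N\delta)\delta,\qquad\|\Delta(v,0)\|\leq m(2\eta+N\delta).
	\end{equation}
	Next, we show for arbitrary $\delta$ that
	\begin{equation}\label{eq:check2}
		\|\Delta\hat y\|\leq\eps_0^4\ \Longrightarrow\ \|\Delta(v,0)\|\leq5m^2\eta.
	\end{equation}
	The number $\Phi$ is the Gram determinant of the rows of $(J(y)_S,\eta I)$. It is the product of the Gram determinant of the rows outside $R$ and $\det ZZ^\top$, where $Z$ consists of the rows $R$ projected onto the orthogonal complement of the other rows. At $\omega$, we have $\|Z\|\leq\sqrt2m\eta$. At $\omega'$, we have $\sigma_2(Z)\geq\eta$, and if the conclusion of \eqref{eq:check2} fails, then $\sigma_1(Z)\geq\|J(y;\omega')v\|\geq4m^2\eta$. Thus, $\Phi(y;\omega')\geq4\Phi(y;\omega)$. If also $\|\Delta\hat y\|\leq\eps_0^4$, then regularity of $\omega'$ and Lemma~\ref{lem:tools}(b) provide a point of $X(\omega')$ in the cell of $y$ within distance $2\eps_0^3$ of $y$. Passing to this point changes $\Phi$ by a factor of at most $2$. This shows $\omega'\in E_{k+1}$, a contradiction.

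	Now restrict the two rows to a ball of radius $N^{-6}$ and rescale it to radius $1$. Let $z:=\hat y/\|\hat y\|$, and let $U$ complete $z$ to an orthonormal basis of $\R\hat y+\mathcal V(\omega)\times\{0\}$. Unit vectors of this space have the form $a\hat y+(v,0)$ with $|a|\leq1$ and $\|v\|\leq N^{O(1)}$. Moreover, $\delta\leq\|\hat y\|\|\hat y'\|\alpha$. Hence, \eqref{eq:check1} and \eqref{eq:check2} give \eqref{eq:H1} and \eqref{eq:H2} with $K=s^{-O(1)}$ and $\eps=\eps_0^5$. For $\delta\geq s/2$, condition \eqref{eq:H1} is trivial with such a $K$. Lemmas~\ref{lem:incidence} and~\ref{lem:gauss}(b) and a summation over $R$ prove \eqref{eq:Ek}. The sum of these probabilities over $k$ and $\gamma$ is at most $N^{-2}$.

	\emph{Step 4: the last singular value.} Choose $\lambda\ll\ell\ll\eta$. Let $W$ be the set of $\omega\in E_{k_*}$ without a feasible point of margin $\lambda^3$ and value at most $\gamma+2N^{-2}$. Lemma~\ref{lem:tools}(c) attaches to each $\omega\in W$ indices $i,j$ and a curve $x(t)$ through its witness. We fix $i,j$ and all parameters except $(A_{ij},b_i)$. Each of the curves satisfies all the other equations throughout this plane.

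	Let $\omega'\in W$, and suppose that $t\mapsto G^i(x(t);\omega')$ has a zero with slope of modulus at least $\lambda^2$ on one of the curves. At this point, $J^{-i}\dot x=0$, $|J^i\dot x|\geq\lambda^2$, and $\sigma_{m-1}(J_S^{-i})\geq\eta/(2N)$ hold. This gives margin $\lambda^3$, which contradicts $\omega'\in W$. So there are no such zeros.

	Call $(A_{ij},b_i)$ \emph{swept} if, for one of the curves, the range of $t\mapsto h^i(x(t))+A^ix(t)$ has length at least $\lambda$ and contains $b_i$. Fix $A_{ij}$. By the last paragraph, each such range meets $W$ in measure at most $2\ell\lambda^2\leq\lambda^2$. If it meets a given segment of length $\lambda$, it contains an endpoint of this segment, and the traces containing the same endpoint are nested. Thus, the swept points of $W$ have measure at most $2\lambda^2$ in the segment. Their total probability is at most $N^{O(1)}\lambda$.

	If $\omega\in W$ is not swept, then $|G^i(x(t))|<\lambda$ holds along its own curve. Label $\omega$ by some $q\in\ell\Z$ with $|q-x_j(0)|\leq\ell/2$. The parameter $(A_{ij}+a,b_i+aq)$ turns this function into $G^i(x(t))+a(x_j(t)-q)$. For $|a|\geq4\lambda/\ell$, the latter takes both values $\pm\lambda$, so the new parameter is swept. Hence, on a line of direction $(1,q)$, the points with label $q$ differ by $|a|<4\lambda/\ell$. Lemma~\ref{lem:gauss}(a) and a summation over $i,j,q$ give $\Prob(W)\leq N^{O(1)}\lambda/\ell^2$. The sum over $\gamma$ is at most $N^{-2}$. Since $\gamma+2N^{-2}\leq V+1/N$, the proof is complete.
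\end{proof}

As a consequence, a noisy observation of the parameter almost determines the minimizer.

\begin{corollary}\label{cor:local}
	Let $r\ll\delta\leq1/N$, and write $\omega=\omega_0+r\xi$ with independent Gaussian vectors, $\xi$ being standard. There is a measurable map $\omega_0\mapsto x_0$ such that, with probability at least $1-N^{-5}$, we have $\omega\in\mathcal B$, $\|\omega-\omega_0\|\leq\delta$, and either $X=\varnothing$ or $\|\bar x-x_0\|\leq\delta$.
\end{corollary}
\begin{proof}
	Choose $\gamma$ with $r\ll\gamma\ll\delta$, and set $\omega':=\omega_0+r\xi'$ with an independent copy $\xi'$ of $\xi$. With probability at least $1-N^{-5}$, both $\omega$ and $\omega'$ lie in $\mathcal B$, are within $N^3r$ of $\omega_0$, satisfy \eqref{eq:growth} with $\tau=N^{-O(1)}$, and satisfy Theorem~\ref{thm:almost} with $1/\gamma$ in place of $N$.

	Let $X(\omega)\neq\varnothing$, and let $y$ be the point given by that theorem. Lemma~\ref{lem:tools}(b), applied at $y+u'-u$, yields $y'\in X(\omega')$ with $\|y'-y\|\leq\gamma$. So $V(\omega')\leq\varphi(y';\omega')\leq V(\omega)+N^{O(1)}\gamma$. By symmetry, $V(\omega)\leq V(\omega')+N^{O(1)}\gamma$. Applying \eqref{eq:growth} to $y$ and $y'$, we get $\|\bar x(\omega)-\bar x(\omega')\|\leq N^{O(1)}\sqrt\gamma\leq\delta$. By Fubini's theorem, we can fix a suitable value of $\xi'$. Set $x_0:=\bar x(\omega_0+r\xi')$ where this is defined, and $x_0:=0$ elsewhere.
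\end{proof}

\section{MPDC-LICQ at the global minimizer}\label{sec:main}

The point from Theorem~\ref{thm:almost} is close to $\bar x$, but its margin may be much smaller than its distance to $\bar x$. So regularity does not carry over, and we proceed by induction on scales. In this section, $S_\rho$ and $J$ refer to $\bar x$ unless stated otherwise, and events involving $\bar x$ include that it exists. We set
\[
	\dft_\rho:=m-\rk_\rho J_{S_\rho},\qquad\hat J:=\begin{pmatrix}J\\\nabla\varphi(\bar x)^\top\end{pmatrix}.
\]
MPDC-LICQ holds with margin $\rho$ if and only if $\dft_\rho=0$. The first step shows that, on finer scales, the defect is caused by missing columns rather than by small singular values.

\begin{proposition}\label{prop:rank}
	Let $\theta\ll\rho\leq1/N$ and $d\in\{1,\ldots,m\}$. Outside an event of probability $N^{-4}$, the inequality $\dft_\rho\leq d$ implies
	\begin{equation}\label{eq:rank}
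		(m-\rk_\theta\hat J_S)\,(|S|+1-\rk_\theta\hat J_S)\leq10^{-7}d\qquad\text{for all }S\supset S_\theta.
	\end{equation}
\end{proposition}
\begin{proof}
	Choose $\theta\ll r\ll\delta\ll\rho$. We work on the event from Corollary~\ref{cor:local} and condition on $\omega_0$. Below, $K$ denotes numbers of size $\rho^{-O(1)}$, with exponents independent of the choice of $\delta$, $r$, and $\theta$.

	Suppose that $\dft_\rho\leq d$. The Jacobian at $(x_0,\omega_0)$, restricted to the columns $j$ with $\langle(x_0-u_0)_j\rangle>\rho/2$, then has $m-d$ singular values above $\rho/2$. Lemma~\ref{lem:tools}(a), applied to the columns and then to the rows, gives a square submatrix of size $m-d$ whose inverse has norm at most $K$. Its rows $I$ and columns $B$ depend only on $\omega_0$, and $B\subset S_\theta$. We also condition on $u$ and the rows $I$ of $(A,b)$. The remaining parameters are independent with standard deviation $r$.

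	Fix $S\supset B$ and a value of $\rk_\theta\hat J_S$ which violates \eqref{eq:rank}. Put
	\[
		k:=m+1-\rk_\theta\hat J_S\geq2,\qquad l:=|S|-\rk_\theta\hat J_S\geq0,\qquad p:=|S\setminus B|=d+l+1-k.
	\]
	The minimizer belongs to the set of all $x$ with $\|x-x_0\|\leq\delta$, $G^I(x)=0$, and $\langle x_j-u_j\rangle\leq\theta$ for $j\notin S$. On this set, $x_B$ is a $K$-Lipschitz function of the other coordinates. Hence, the set is covered by $\theta^{-p}$ balls of radius $K\theta$, whose centers can be chosen in the set and independently of the remaining parameters.

	Let $x$ be the center of a ball containing $\bar x$. Then $|G^i(x)|\leq K\theta$ for the $d$ rows $i\notin I$. Furthermore, $\|\mu^\top\hat J(x)_S\|\leq K\theta\|\mu\|$ holds on a $k$-dimensional space of vectors $\mu\in\R^{m+1}$. By the choice of $I$, these vectors satisfy $\|\mu\|\leq K\|(\mu_i)_{i\notin I}\|$. Apply Lemma~\ref{lem:tools}(a) to the rows outside $I$ of an orthonormal basis of this space. It yields $k$ rows of $\hat J(x)_S$ outside $I$, each of which is within $K\theta$ of the span of the remaining $m+1-k$ rows. That span has codimension at least $l$ in $\R^S$.

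	For a fixed center, the last property has probability at most $2^{d+1}(K\theta/r)^{kl}$. Given $A$ and $c$, the conditions on $G^i(x)$ have probability at most $(K\theta/r)^d$. We sum over the centers and the at most $n^p$ sets $S$. Since $d+kl-p=(k-1)(l+1)=:q$, the result is at most
	\[
		r^{-O(1)(d+kl)}\,\theta^{q}.
	\]
	Violation of \eqref{eq:rank} means $q>10^{-7}d$, so $d+kl\leq(10^7+2)q$. As $\theta\ll r$, the bound is at most $r$. Summation over $k$ and $l$ completes the proof.
\end{proof}

The second step halves the number of missing columns. Apart from a small correction, it costs only a polynomial factor in the scale, however small the scale already is.

\begin{proposition}\label{prop:halve}
	There are absolute constants $C_1,C_2$ with the following property. Let $\exp(-N^2)\leq\theta\leq N^{-2}$, let $\kappa\geq0$ be an integer, and let $d\geq\max\{1,400\kappa\}$. Suppose that $0<\rho\leq\theta^{C_2}$, or that $h=0$, $\kappa=0$, and $0<\rho\leq N^{-C_2}$. Set $\eps:=N^{-C_1}\rho^{1+16\kappa/d}$. Then the event that
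	\begin{equation}\label{eq:general}
		\rk_\theta J_{S_t}\geq\min\{m,|S_t|\}-\kappa\qquad\text{for all }t\in[0,\rho],
	\end{equation}
	$m-|S_\rho|\leq d$, and $m-|S_\eps|>d/2$ has probability at most $N^{-4}$.
\end{proposition}
\begin{proof}
	The constant $C_1$ is fixed at the end, and $C_2$ is taken large in terms of $C_1$. Set $g:=\rho/(3n+3)$. Apply Lemma~\ref{lem:tilt} with $\tau=N^{-O(1)}$ and the thresholds $u_j+z+ig$, where $z,i\in\Z$, $|z|\leq N$, and $|i|\leq3n+3$. Discarding probability $N^{-5}$, we assume $\omega\in\mathcal B$, \eqref{eq:growth}, and \eqref{eq:threshold}. We also assume $|S_0|\geq m$, which is true for almost all $b$. Set $w:=\tau g/(4n)$.

	\emph{Step 1: patterns.} We attach labels to each parameter in the event. The first one is a number $\varrho\in\{2g,5g,\ldots,(3n+2)g\}$ such that no $\langle\bar x_j-u_j\rangle$ lies in $[\varrho-g,\varrho+g]$. The second one is a grid $\rho^{1/4}(\Z+i/(n+1))$, $0\leq i\leq n$, from which all $\bar x_j$ have distance at least $\rho^{1/4}/(2n+2)$. Both exist by the pigeonhole principle. The grid divides $\R^n$ into cubes.

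	The \emph{pattern} $\pi(x,u)$ consists of the set $S:=\{j\,|\,\langle x_j-u_j\rangle>\varrho\}$, the integers $z_j$ nearest to $x_j-u_j$ for $j\notin S$, and the cube containing $x$. We have
	\begin{equation}\label{eq:pattern}
		y\in X,\quad\varphi(y)\leq V+2nw,\quad\|u'-u\|_\infty\leq w\quad\Longrightarrow\quad\pi(y,u')=\pi(\bar x,u).
	\end{equation}
	Indeed, by \eqref{eq:threshold}, $y_j$ passes any threshold by at most $g/2$, and $w<g/2$. By \eqref{eq:growth}, we have $\|y-\bar x\|_\infty\leq\sqrt g$, so that $y$ is in the cube of $\bar x$.

	\emph{Step 2: volumes.} Let $S=S_\varrho$. The third label is $q:=m-|S|-\kappa$. From $d/2<m-|S|\leq d$ and $d\geq400\kappa$, we get
	\begin{equation}\label{eq:q}
		q\geq3d/8,\qquad|S_\eps\setminus S|<(m-|S|)/2\leq2q/3.
	\end{equation}
	Let $\tilde J$ be the Jacobian at the center of the cube. It differs from $J$ by at most $N^2\rho^{1/4}\leq\theta/2$, or not at all if $h=0$. By \eqref{eq:general} and Lemma~\ref{lem:tools}(a), there is $B\subset S$ with $|S\setminus B|\leq\kappa$ and $\sigma_{|B|}(\tilde J_B)\geq\theta/(2N)$. We choose $B$ as a function of $A$ and the pattern. Let $P$ be the orthogonal projection whose kernel is the range of $\tilde J_B$.

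	The \emph{list} of $\omega$ consists of the vectors $a_j:=P\tilde J\mathtt e_j$, $j\in S_0\setminus S$, and the auxiliary vectors $\theta^2P\mathtt e_i$, $i\leq m$. Let $\nu$ be the largest $q$-dimensional volume spanned by $q$ vectors of the list. Any $q-1$ vectors span, together with the columns of $\tilde J_S$, a space of dimension less than $m-\kappa$. By \eqref{eq:general} for $t=0$, some $a_j$ in the list has distance at least $\theta/(2N)>\theta^2$ from this space. Hence, $\nu$ is attained by a family $(a_j)_{j\in T}$ without auxiliary vectors, and $(\theta/(2N))^q\leq\nu\leq N^{O(1)q}$. The fourth label is the power $\nu_0$ of $2$ with $\nu_0\leq\nu<2\nu_0$. There are $N^{O(1)}$ combinations of labels. Let $E$ be the part of the event with a fixed combination.

	\emph{Step 3: slices.} Apply Lemma~\ref{lem:shift} to $E$, with $s=wN^{-O(1)}$ so small that the exceptional probabilities for all labels add up to at most $N^{-5}$. For any other $\omega\in E$, we obtain $\omega'\in E$ and $y=\bar x(\omega')$. By \eqref{eq:pattern}, $\omega$ and $\omega'$ have the same pattern. Take a set $T$ which attains $\nu$ for $\omega'$. Then
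	\begin{equation}\label{eq:anchor}
		y\in X(\omega),\qquad T\subset S_s(y)\setminus S,\qquad\varphi(y)\leq V(\omega)+nw,\qquad\operatorname{vol}(a_j)_{j\in T}\geq\nu_0.
	\end{equation}
	For each of the at most $n^q$ sets $T$ of size $q$, let $E^T$ be the set of $\omega\in E$ for which \eqref{eq:anchor} holds with some $y$.

	Fix $(A,b,c)$ and a slice $u=u^0-t$, $t\in[0,s]^T$. Let $\omega,\tilde\omega\in E^T$ lie in the slice, with witnesses $y,\tilde y$. Each witness is feasible for both parameters. So
	\[
		\varphi(y)\leq V(\omega)+nw\leq\varphi(\tilde y)+nw\leq V(\tilde\omega)+2nw.
	\]
	By \eqref{eq:pattern}, both parameters have the pattern $\pi(y,u)$. Thus, $S$, $z$, $\tilde J$, and $B$ are constant on the part of $E^T$ in the slice. Let $\Lambda\colon\R^m\to\R^T$ be the orthogonal projection onto the span of $(a_j)_{j\in T}$, expressed in this basis. Then $\Lambda P=\Lambda$, $\Lambda\tilde J_B=0$, and $\Lambda\tilde J_T=I$. For any $q$ vectors from the list of such a parameter, the determinant of their images under $\Lambda$ has modulus at most $2$.

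	\emph{Step 4: counting.} Divide these parameters into at most $\rho^{-2\kappa}$ classes, on each of which the coordinates of the minimizer in $S\setminus B$ vary by at most $\rho^2$. In a class, fix one minimizer $x'$, and let $x$ be any other. We have $|x_j-x_j'|\leq3\rho$ for $j\notin B$, and $G(x)=G(x')$ gives
	\[
		\|\tilde J(x-x')\|\leq N^2\rho^{1/4}\|x-x'\|.
	\]
	By the choice of $B$, it follows that $\|x-x'\|\leq\theta^{-O(1)}\rho$. Therefore,
	\[
		\|\tilde J(x-x')\|+\|\tilde J_{S\setminus B}(x-x')_{S\setminus B}\|\leq\theta^2\rho^{9/8}\leq\theta^2\eps.
	\]
	If $h=0$ and $\kappa=0$, the left-hand side simply vanishes. For $j\notin S$, write $x_j=u_j^0-t_j+z_j+\xi_j$, where $t_j:=0$ outside $T$. Applying $\Lambda$ and absorbing the two small terms into the auxiliary vectors, we find
	\[
		t=t^*+\sum\nolimits_j\xi_j\Lambda a_j.
	\]
	Here, $t^*$ depends only on the class, and the sum runs over the at most $2N$ vectors of the list. All coefficients satisfy $|\xi_j|\leq\rho$, and by \eqref{eq:q}, at most $2q/3$ of them exceed $\eps$ in modulus.

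	If the vectors $\xi_j\Lambda a_j$ do not span $\R^T$, then $t$ lies in one of finitely many proper affine subspaces. Otherwise, Lemma~\ref{lem:tools}(a) represents $t-t^*$ by $q$ of the vectors $\Lambda a_j$, with coefficients bounded by $2N|\xi_j|$. So $t$ lies in one of at most $(4N)^q$ parallelepipeds of volume at most $2(4N)^q\rho^{2q/3}\eps^{q/3}$. The slice has volume $s^q$. Lemma~\ref{lem:gauss}(b) and \eqref{eq:q} now give
	\[
		\sum\nolimits_T\Prob(E^T)\leq4\rho^{-2\kappa}\Bigl(\frac{16N^3\rho}{s}\Bigr)^q\Bigl(\frac\eps\rho\Bigr)^{q/3}\leq4\bigl(N^{O(1)-C_1/3}\bigr)^q.
	\]
	For large $C_1$, the sum over all labels is at most $N^{-5}$.
\end{proof}

These two steps will reduce the defect to at most one. The third step uses optimality to remove it.

\begin{proposition}\label{prop:last}
	Let $\eps\ll\rho\leq1/N$. The event that $\sigma_m(\hat J_{S_\rho})>\rho$ and $\sigma_m(J_{S_\rho})\leq\eps$ has probability at most $N^{-4}$.
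\end{proposition}
\begin{proof}
	Let $\omega\in\mathcal B$ belong to the event, and set $S:=S_\rho$. By interlacing, $\sigma_{m-1}(J_S)>\rho$. Take the row $i$ from Lemma~\ref{lem:tools}(c). There is an $m$-dimensional space on which $\|\hat J_Sv\|\geq\rho\|v\|$, and it contains some $v\in\ker J_S^{-i}$ with $\|v\|_\infty=|v_j|=1$. Since $|J_S^iv|\leq N\eps$, we may assume $\nabla\varphi(\bar x)\cdot v\leq-\rho/2$. Choose $\ell$ with $\eps\ll\ell\ll\rho$. On $[0,\ell]$, the associated curve and $\chi(t):=G^i(x(t))$ satisfy
	\[
		\varphi(x(t))\leq V-\rho t/4,\qquad|\chi(t)|\leq K(\eps t+t^2),\qquad K=\rho^{-O(1)}.
	\]
	We fix $i,j$ and all parameters except $(A_{ij},b_i)$.

	First, consider the parameters with $\max\chi\geq\sqrt\eps$. The case $\min\chi\leq-\sqrt\eps$ is symmetric. If $b_i$ is increased by an amount in $[2K\eps^2,\sqrt\eps]$, then some $x(t)$ with $t\geq\eps$ becomes feasible, and $V$ drops by at least $\rho\eps/4$. Hence, a segment of length $\sqrt\eps$ in the direction of $b_i$ contains at most $N^{O(1)}/(\rho\eps)$ such parameters with mutual distances at least $2K\eps^2$. By Lemma~\ref{lem:gauss}(a), their probability is at most $\rho^{-O(1)}\sqrt\eps$.

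	Now let $\max|\chi|<\sqrt\eps$. Label $\omega$ by a number $q\in(\ell/4)\Z$ of the form $x_j(t)$ with $t\in[\ell/2,3\ell/4]$. For $|a|\geq4\sqrt\eps/\ell$, the function $\chi(t)+a(x_j(t)-q)$ has a zero in $[\ell/4,\ell]$. So $V$ is strictly smaller at $(A_{ij}+a,b_i+aq)$ than at $\omega$. By symmetry, two parameters with label $q$ on such a line must differ by $|a|<4\sqrt\eps/\ell$. This case has probability at most $N^{O(1)}\sqrt\eps/\ell^2$, and the claim follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
	There is an absolute constant $C$ such that, under Assumption~\ref{ass}, the following holds with probability at least $1-1/N$. Either \eqref{eq:P} is infeasible, or it has a unique global minimizer $\bar x$, the growth condition
	\[
		\varphi(y)\geq\varphi(\bar x)+N^{-C}\|y-\bar x\|^2\qquad\text{for all }y\in X
	\]
	is valid, and MPDC-LICQ holds at $\bar x$ with margin
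	\[
		\eps:=N^{-C(\log_22m)^C}.
	\]
	If $h=0$, the same is true with $\eps:=N^{-C\log_22m}$.
\end{theorem}
\begin{proof}
	Uniqueness and growth follow from Lemma~\ref{lem:tilt}. We will apply the three propositions at most $N^2$ times, always with deterministic scales, and argue outside their exceptional events.

	Suppose that $\dft_\rho\leq d$ is known. Initially, this holds with $\rho:=1/N$ and $d:=m$. If $d\geq10^7$, we perform the following phase. Proposition~\ref{prop:rank} gives $\theta\ll\rho$ with $\rk_\theta\hat J_S\geq\min\{m,|S|\}-\sqrt{10^{-7}d}$ for all $S\supset S_\theta$. Deleting a row lowers $\rk_\theta$ by at most one. So \eqref{eq:general} holds on all scales below $\theta$ with $\kappa:=\lfloor\sqrt{10^{-7}d}\rfloor+1$. Starting from the scale $\theta^{C_2}$, we apply Proposition~\ref{prop:halve} with $d,d/2,d/4,\ldots$ as long as these numbers are at least $400\kappa$. We arrive at a scale $\rho'$ with $m-|S_{\rho'}|<400\kappa$, and hence
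	\[
		\dft_{\rho'}\leq401\kappa\leq\sqrt d.
	\]
	The corrections $16\kappa/d$ in the exponents form a geometric progression with sum less than $1$. Therefore,
	\[
		\log(1/\rho')\leq O(1)\bigl(\log(1/\rho)+\log N\log d\bigr).
	\]
	After at most $\log_2\log_22m$ phases, we have $d<10^7$ and $\log(1/\rho)\leq O(1)(\log_22m)^{O(1)}\log N$. In particular, all scales exceed $\exp(-N^2)$, as required in Proposition~\ref{prop:halve}.

	For $d<10^7$, Proposition~\ref{prop:rank} yields $\rk_\theta\hat J_{S_\theta}\geq m$. Proposition~\ref{prop:last} then gives $\sigma_m(J_{S_\theta})>\eps$ with $\eps\ll\theta$. Since $S_\theta\subset S_\eps$, the first assertion follows.

	Let $h=0$. We may assume $n\geq m$, since $X$ is almost surely empty otherwise. Set $\theta:=\exp(-N^2)$. Outside an event of probability $2^nN^{O(1)}\theta$, all $m\times m$ submatrices of $A$ satisfy $\sigma_m>\theta$. Then \eqref{eq:general} holds with $\kappa=0$. Starting from $N^{-C_2}$, at most $\log_22m$ applications of Proposition~\ref{prop:halve} give $|S_\rho|\geq m$ with $\rho\geq N^{-O(1)\log_22m}$.

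	Finally, apply Corollary~\ref{cor:local} with $\delta:=\rho/8$. The set $S:=\{j\,|\,\langle(x_0-u_0)_j\rangle>\rho/2\}$ depends only on $\omega_0$ and satisfies $S_\rho\subset S\subset S_{\rho/4}$. If $\sigma_m(A_S)\leq\eps$, some row of $A_S$ is within $\sqrt m\,\eps$ of the span of the others. Given $\omega_0$ with $|S|\geq m$, this has probability at most $m^{3/2}\eps/r$. Choosing $\eps\ll r$ completes the proof.
\end{proof}

The theorem makes the second-order theory of \cite{Mehlitz} quantitative. Recall that a feasible point is S-stationary if the gradient of the Lagrangian $L:=\varphi+\lambda\cdot F$ vanishes there for a Fr\'echet normal $\lambda$ to $\bigcup_iD_i$. Critical directions are the directions $v$ of the linearized feasible set with $\nabla\varphi\cdot v\leq0$.

\begin{corollary}\label{cor:second}
	Let Assumption~\ref{ass} hold, and let $\eps$ be as in Theorem~\ref{thm:main} with a larger absolute constant $C$. With probability at least $1-2/N$, program \eqref{eq:P} is infeasible or the following statements are true.
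	\begin{enumerate}
		\item[(a)] The point $\bar x$ is S-stationary with a unique multiplier $\bar\lambda$, and all critical directions satisfy $v^\top\nabla^2_{xx}L(\bar x,\bar\lambda)v\geq N^{-C}\|v\|^2$.
		\item[(b)] The point $\bar x$ is $\eps$-interior. For each $y\in X$ with $\varphi(y)\leq V+\eps^3$, rounding those coordinates of $y-u$ which are within $\eps/2$ of an integer gives a point in the cell of $\bar x$.
		\item[(c)] If the second derivatives of $f$ and $h$ are Lipschitz continuous with constant $N$, there is no other S-stationary point within distance $\eps$ of $\bar x$.
	\end{enumerate}
\end{corollary}
\begin{proof}
	At a local minimizer satisfying MPDC-LICQ, there is a unique S-stationarity multiplier, and the Hessian of the Lagrangian is nonnegative on critical directions, see \cite[Theorems~3.8, 4.2]{Mehlitz}. Applying this to $\varphi-N^{-C}\|\cdot-\bar x\|^2$ gives (a).

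	Let $\eps_1$ be the margin from Theorem~\ref{thm:main}. By Lemma~\ref{lem:tools}(a) and the implicit function theorem, we can solve $G=0$ for $m$ coordinates in $S_{\eps_1}$ within distance $1/K$ of $\bar x$, where $K=\eps_1^{-O(1)}$. The second derivative of the reduced objective is bounded by $K$. In case (c), it is also $K$-Lipschitz.

	Choose $\eps_2\ll\eps_1$ and apply Lemma~\ref{lem:tilt} with $\tau=N^{-O(1)}$ and the thresholds $u_j+z\pm\eps_2$. If $0<\langle\bar x_j-u_j\rangle\leq\eps_2$, the $j$-th partial derivative of the reduced objective vanishes. Moving $\bar x_j-u_j$ by $2\eps_2$ away from the nearest integer preserves feasibility and costs at most $2K\eps_2^2<\tau\eps_2$. This contradicts \eqref{eq:threshold}. So $\bar x$ is $\eps_2$-interior, and (b) follows from \eqref{eq:growth} for each $\eps\leq\eps_2$.

	For (c), choose $t_0\ll\eps_2$. Let $x\neq\bar x$ be feasible and within $t_0/2$ of $\bar x$. In the reduced coordinates, write $x=\bar x+t_1v$ with $\|v\|=1$ and $t_1>0$. All points $\bar x+tv$, $0<t\leq t_0$, belong to the cell of $x$. The increment $\chi(t)$ of the reduced objective along this ray satisfies $\chi'(0)\geq0$ and $\chi(t_0)\geq\tau t_0^2/n$. Taylor's theorem gives
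	\[
		\chi'(t_1)/t_1\geq2\chi'(0)/t_0+\chi''(0)-Kt_1/2\geq2\tau/n-Kt_0>0.
	\]
	S-stationarity of $x$ would force $\chi'(t_1)=0$. So any $\eps\leq t_0/2$ is suitable.
\end{proof}

\section{The margin need not be polynomial}\label{sec:lower}

Proposition~\ref{prop:halve} pays a polynomial factor whenever the number of missing columns is halved. The following programs show that this price is real. Their solutions play a knockout tournament among the equations, and each round shrinks the residual by a polynomial factor.

\begin{theorem}\label{thm:lower}
	Let $m=2^L$ with an integer $L\geq4$, and set $N:=m^{10}$ and $\sigma:=1/N$. There is a program \eqref{eq:P} satisfying Assumption~\ref{ass} with $f=0$, $h=0$, $n\leq4m^3$, and
	\[
		\Omega=\{x\in[0,1]^n\,|\,x_ix_j=0\text{ for all }\{i,j\}\in\mathcal E\}
	\]
	for some set $\mathcal E$ of pairs, such that the following holds with probability at least $1-1/N$. The program is feasible, and no global minimizer satisfies MPDC-LICQ with margin
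	\[
		\eps:=(3/m)^L\leq N^{-(\log_2m)/20}.
	\]
	More precisely, each global minimizer is within $\eps$ of a point which violates MPDC-LICQ and is feasible after $b$ has been changed by at most $2\eps$.
\end{theorem}
\begin{proof}
	\emph{Step 1: the program.} Regard the rows as the players of a knockout tournament with a fixed bracket and rounds $1,\ldots,L$. For each ordered pair $p\neq p'$ of players, introduce the columns
	\[
		\pm\mathtt e_p+\tfrac km\mathtt e_{p'},\qquad k\in\{-m,\ldots,m\}.
	\]
	They stand for a defeat of $p$ by $p'$ and belong to the round in which these players can meet. The columns $\pm\mathtt e_p$ of an additional round $L+1$ stand for $p$ being the champion. This defines a matrix $\bar A$ with $n\leq4m^3$ columns $\bar a_j$. For a column of round $l$, set $\bar c_j:=l\|\bar a_j\|_1$. The mean of $\omega$ is $(\bar A,0,\bar c,0)$.

	A set $T$ of $m$ columns is \emph{admissible} if, for some course of the tournament, it contains one column for each match and one for the champion. Let $\Omega$ be the set of all $x\in[0,1]^n$ supported in an admissible set. Each column prescribes the winners along at most two paths of the bracket, starting at its leaves. Pairwise consistent prescriptions can be completed round by round. Hence, $\Omega$ has the stated form, where $\mathcal E$ consists of the pairs which lie in no admissible set.

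	With probability at least $1-1/N$, all entries of $\omega$ are within $m^{-9}$ of their means. We show that each such parameter has the claimed properties. Put $\eta:=m^{-4}$. After replacing $x$ by $x+u$ and $b$ by $b-Au$, we may assume that $u=0$ and that $\|A-\bar A\|_{1\to1}$, $\|b\|_1$, and $\|c-\bar c\|_\infty$ are at most $\eta$.

	\emph{Step 2: restoring feasibility.} Let $T$ be admissible. Up to the order and signs of its columns, $\bar A_T=I+Z$ with $\|Z\|_{1\to1}\leq1$ and $Z^{L+1}=0$. So $\|\bar A_T^{-1}\|_{1\to1}\leq L+1$. The negative of each column is another column with the same meaning. For $\xi\in\R^T$, let $x(\xi)\geq0$ put the weight $|\xi_j|$ on column $j$ or on its negative, according to the sign of $\xi_j$. This map is an $\ell_1$-isometry with $\bar Ax(\xi)=\bar A_T\xi$. Therefore, $\xi\mapsto\xi-\bar A_T^{-1}(Ax(\xi)-b)$ is a contraction with constant $(L+1)\eta\leq1/2$. Its fixed point $\xi^*$ satisfies $Ax(\xi^*)=b$ and
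	\begin{equation}\label{eq:restore}
		\|x(\xi^*)-x(\xi)\|_1\leq2(L+1)\|Ax(\xi)-b\|_1\qquad\text{for all }\xi\in\R^T.
	\end{equation}
	Taking $\xi=0$ shows that the program is feasible and that $\|x\|_1\leq1/2$ on $X$.

	\emph{Step 3: decay of the residual.} Let $x$ be optimal. For $l=0,\ldots,L$, let $M_l(x)$ be the sum of $\|\bar a_j\|_1x_j$ over the columns of the rounds after $l$, and abbreviate $M_l:=M_l(x)$. Then $\bar c\cdot x=\sum_lM_l$ and $M_0\leq1$. Fix $l<L$, and let $r$ be the sum of $x_j\bar a_j$ over the rounds after $l$. This vector is supported on the survivors of round $l$, and $\|r\|_1\leq M_l$.

	We keep the first $l$ rounds and replay the others. In a match with $|r_p|\geq|r_{p'}|$, player $p$ loses. We put the weight $|r_p|$ on the column $\pm\mathtt e_p+\frac km\mathtt e_{p'}$, where the sign is that of $r_p$ and $k$ is $mr_{p'}/|r_p|$ rounded towards zero. If $r_p=0$, any such column will do. Subtracting this term from $r$ clears $r_p$, leaves $|r_{p'}|\leq|r_p|/m$ in terms of the old value $r_p$, and lowers $\|r\|_1$ by exactly the $\ell_1$-norm of the term. The column of the champion takes the last residual.

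	The resulting vector $y\geq0$ has admissible support and satisfies $\bar Ay=\bar Ax$ as well as $M_{l+i}(y)\leq m^{-i}M_l$ for $i\geq0$. Moreover, $M_i(y)\leq M_i$ for $i\leq l$. It follows that
	\[
		\bar c\cdot(y-x)\leq2M_l/m-M_{l+1},\qquad\|y-x\|_1\leq2M_l,\qquad\|Ay-b\|_1\leq2\eta M_l.
	\]
	By \eqref{eq:restore}, there is $y'\in X$ with $\|y'-y\|_1\leq4(L+1)\eta M_l$. Since $\|c\|_\infty\leq2(L+1)$, optimality of $x$ gives
	\[
		0\leq c\cdot(y'-x)\leq2M_l/m-M_{l+1}+\bigl(2+8(L+1)^2\bigr)\eta M_l\leq3M_l/m-M_{l+1}.
	\]
	Thus, $M_L\leq(3/m)^L$. This number is the weight of the champion's column, so $|S_\eps(x)|\leq m-1$. Setting this weight to zero changes $Ax$ by at most $2\eps$ and gives a point with $|S_0|\leq m-1$, where MPDC-LICQ fails.
\end{proof}

\section{Consequences for particular classes of disjunctive programs}\label{sec:classes}

\subsection{Application to MPCCs, MPVCs, and MPSCs}

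These programs have constraints $F(x)\in D$ with $F\colon\R^{n_0}\to\R^m$, where $D$ is a union of products of the intervals $\R_-$, $\{0\}$, $\R_+$, and $\R$, see \cite[Section~5]{Mehlitz}. Suppose that $x$ and $F(x)$ are additionally confined to cubes of integer radius $R$, and that the first and second derivatives of $f$ and $F$ are bounded. With a slack variable $y$, we obtain \eqref{eq:P} for
\[
	h(x,y):=F(x)-y,\qquad\Omega:=[-R,R]^{n_0}\times\bigl(D\cap[-R,R]^m\bigr),
\]
and a parameter of mean zero. Write $A=(A_1,A_2)$ and $u=(u_1,u_2)$. Eliminating $y$ leads back to a program of the original class with the constraint function
\[
	\tilde F(x):=(I-A_2)^{-1}\bigl(F(x)+A_1x-b\bigr)-u_2.
\]
Its objective is perturbed by a random linear function of $x$ and $\tilde F(x)$.

Suppose that the margin at the minimizer is $\eps$, and let $\lambda$ be supported on the components with $|\tilde F_i(\bar x)|\leq\eps$. Testing Definition~\ref{def:margin} with the vector $(I-A_2)^{-\top}\lambda$ gives
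\[
	\|\nabla\tilde F(\bar x)^\top\lambda\|\geq\eps\|\lambda\|/\|I-A_2\|.
\]
Thus, Theorem~\ref{thm:main} provides the respective tailored LICQ at the global minimizer, with a quasi-polynomial constant and including all almost active constraints. For MPCCs in standard form, this is a quantitative counterpart, at the solution, of the genericity result in \cite{SS}. Standard nonlinear programs with equality and inequality constraints are covered as well.

\subsection{Application to CCMPs and mixed-integer programs}

Cardinality and integrality conditions on bounded variables can be placed in $\Omega$ directly. After the substitution $x\mapsto x+u$, these conditions remain unperturbed. Here, $m$ counts only the functional equality and inequality constraints. If their number is fixed, the margin in Theorem~\ref{thm:main} is polynomial in $1/N$. By Corollary~\ref{cor:second}(b), any feasible point of sufficient inverse polynomial accuracy then identifies the optimal support and the optimal integer variables with probability at least $1-2/N$. For arbitrary $m$, inverse quasi-polynomial accuracy suffices.

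\section{Final remarks}\label{sec:final}

For disjunctive programs over unions of integer boxes, a Gaussian perturbation makes the assumptions of the local theory hold at the global minimizer with quasi-polynomial constants, independently of the number of branches. In general, these constants cannot be made polynomial, even for linear data.

Several questions remain open. For nonlinear equations, we do not know whether the exponent $(\log_22m)^C$ can be replaced by a multiple of $\log_22m$. In Theorem~\ref{thm:lower}, the complementarity pairs overlap, and the small margin is caused by an almost active constraint. So we have not excluded a polynomial margin for disjoint pairs, nor a polynomial lower bound for the smallest singular value of the exactly active gradients. Finally, our results do not address other local minimizers or unions of general polyhedra.

\end{document}
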